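\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[a4paper,margin=2cm]{geometry}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NC}{\mathit{NC}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Subordination without Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

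\begin{document}

\begin{abstract}
Lehner and Szpojankowski showed that for bounded free selfadjoint $X,Y$ and every bounded Borel function $f$, conditioning the resolvent of $X+f(X)Yf^*(X)$ on $X$ amounts to replacing $Y$ by a scalar. We ask for which marginal laws this property implies freeness. For bounded nonconstant variables in a tracial $W^*$-probability space, it does so exactly when both laws are supported on two points. More generally, for each $k$, any two tracial von Neumann algebras, different from $\C$ and not both two-dimensional, have a non-free joint realization in which subordination holds for all selfadjoint $k\times k$ matrices over them. Such subordination forces the centered alternating moments of length less than $4k$ to vanish, and this is sharp when both algebras have dimension greater than $2k$. The examples are built from trace identities of matrices. In the last section we give explicit $3\times3$ random matrices which satisfy the scalar subordination formulas exactly.
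\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two classical random variables $X,Y$ are independent as soon as $g(X)+h(Y)$ has the convolution law for all bounded Borel functions $g,h$. In free probability the analytic description of convolution rests on subordination, which is due to Voiculescu \cite{V1} and Biane \cite{Bi}. If $X,Y$ are bounded, selfadjoint and free, and $\E_X$ is the conditional expectation onto the von Neumann algebra $W^*(X)$, then
\[
 \E_X\bigl[(z-X-Y)^{-1}\bigr]=(z-X-\delta(z))^{-1},\qquad z\in\C^+,
\]
for a scalar function $\delta$. Using Boolean cumulants, Lehner and Szpojankowski \cite[Theorem~4.1]{LS1} extended this to a family of identities: for every bounded Borel function $f$ there is a scalar function $\delta=\delta_f$ such that
\begin{equation}\label{eq:LS}
 \E_X\bigl[(z-X-f(X)Yf^*(X))^{-1}\bigr]=\bigl(z-X-\delta(z)f(X)f^*(X)\bigr)^{-1},\qquad z\in\C^+.
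\end{equation}
Here $f$ is arbitrary, and $Y$ may be replaced by any $h(Y)$. Thus \eqref{eq:LS} tests the pair against arbitrary functions of both variables, as the classical criterion does. This suggests a question about the converse:
\begin{center}
\emph{Do the identities \eqref{eq:LS} imply that $X$ and $Y$ are free?}
\end{center}

Subordination also holds with matrix coefficients \cite{V2}, and in that form it computes the laws of polynomials in free variables \cite{BMS,LS2}. We therefore consider the question at every matrix size. Throughout, a \emph{$W^*$-probability space} is a von Neumann algebra with a faithful normal tracial state $\varphi$. A \emph{coupling} of two such spaces $\cA,\cB$ is a third one containing unital trace-preserving copies of both. The \emph{free coupling} is their free product.

\begin{definition}\label{def:sub}
A coupling of $\cA$ and $\cB$ is \emph{$k$-subordinate} if for all selfadjoint $a\in M_k(\cA)$ and $b\in M_k(\cB)$ there is a function $\delta$ with values in $M_k(\C)$ such that, for $|z|$ large,
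\begin{equation}\label{eq:sub}
 \E_\cA\bigl[(z-a-b)^{-1}\bigr]=(z-a-\delta(z))^{-1}.
\end{equation}
\end{definition}

We will see that this property is symmetric in $\cA$ and $\cB$. For $k=1$, $\cA=W^*(X)$ and $\cB=W^*(Y)$ it says precisely that \eqref{eq:LS} holds for all $f$, with every selfadjoint $h(Y)$ in place of $Y$. Our results are the following.
\begin{enumerate}[(i)]
\item For every $k$ we determine the pairs $\cA,\cB$ for which $k$-subordination implies freeness.
\item We find the order up to which $k$-subordination always implies freeness, and we identify the possible first deviations with trace identities of $k\times k$ matrices.
\item We construct a $1$-subordinate coupling from $3\times3$ random matrices.
\end{enumerate}

\begin{theorem}\label{thm:dichotomy}
Let $\cA,\cB\ne\C$ be $W^*$-probability spaces and let $k\ge1$. A non-free $k$-subordinate coupling of $\cA$ and $\cB$ exists if and only if $\cA$ and $\cB$ are not both two-dimensional.
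\end{theorem}

For two random variables this gives the following answer.

\begin{corollary}\label{cor:XY}
Let $\mu,\nu$ be compactly supported probability measures on $\R$, neither of them a point mass.
\begin{enumerate}[(i)]
\item If both are supported on two points, then selfadjoint $X,Y$ with these laws which satisfy \eqref{eq:LS} for all bounded Borel $f$ are free.
\item Otherwise, for every $d\ge1$ there are non-free selfadjoint $X,Y$ with laws $\mu,\nu$ such that the following holds for all real bounded Borel functions $g,h$. The pair $g(X),h(Y)$, in either order, satisfies \eqref{eq:LS} for all bounded Borel $f$ with the same $\delta$ as in the free case, and every selfadjoint polynomial of degree at most $d$ in $g(X),h(Y)$ has the same law as in the free case.
\end{enumerate}
\end{corollary}

Call $d_1\cdots d_l$, $l\ge1$, a \emph{reduced word} of length $l$ if its letters are centered and come alternately from $\cA$ and $\cB$. Freeness means that all reduced words have trace zero.

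\begin{theorem}\label{thm:order}
In a $k$-subordinate coupling every reduced word of length less than $4k$ has trace zero. If $\dim\cA>2k$ and $\dim\cB>2k$, then there is a $k$-subordinate coupling in which some reduced word of length $4k$ has nonzero trace.
\end{theorem}

In particular a coupling which is $k$-subordinate for all $k$ is free. The existence statements in both theorems come from Theorem~\ref{thm:main}, which turns every Hermitian alternating trace identity of $M_k(\C)$ into a family of $k$-subordinate couplings. For $k=1$ there is also a much smaller example.

\begin{theorem}\label{thm:three}
Let $\sigma$ be the uniform probability measure on the sphere
\[
 \Sigma=\{u\in\C^3: u_1+u_2+u_3=2,\ |u_1|^2+|u_2|^2+|u_3|^2=2\}.
\]
Then
\[
 W(u)=\frac4{27}\,\frac{\re(\bar u_1u_2u_3+u_1\bar u_2u_3+u_1u_2\bar u_3)}{|u_1u_2u_3|^2}
\]
is a probability density with respect to $\sigma$. In $M_3(L^\infty(\Sigma,W\sigma))$, with the expected normalized trace, let $\cA$ be the algebra of constant diagonal matrices and let $\cB$ be generated by $1$ and the projection $Y=\frac12uu^*$. This coupling is $1$-subordinate and not free. In particular, for every real diagonal matrix $X$ the identities \eqref{eq:LS} hold, and the expected eigenvalue distribution of $X+Y$ is exactly $\mu_X\boxplus\mu_Y$.
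\end{theorem}

The closest earlier results we know concern sums. Lehner and Szpojankowski \cite[Proposition~7.2]{LS2} found non-free semicircular elements whose real linear combinations all have the free laws. Popa and Szpojankowski \cite{PS} showed that $s+i[s,x]$ has law $\mu_s\boxplus\mu_{i[s,x]}$ whenever $s$ is semicircular and free from $x$. For nonconstant $x$ the squares of the two summands are correlated, so these pairs are not $1$-subordinate. In the positive direction, Nica, Shlyakhtenko and Speicher \cite{NSS} characterize freeness from a subalgebra through the full family of operator-valued cumulants, which corresponds to using all matrix sizes at once.

Our construction uses an idea of Bercovici and Voiculescu \cite{BV}, developed further by Chistyakov and G\"otze \cite{CG}: a small change of finitely many free cumulants of the semicircle law gives a probability measure again. We prove the operator-valued form that we need. The number $4k$ comes from the double Capelli identity of Chang \cite{Ch} and Giambruno and Sehgal \cite{GS}, a relative of the Amitsur--Levitzki theorem \cite{AL}.

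Section~\ref{sec:prelim} collects notation and known facts. In Section~\ref{sec:moments} we express subordination through mixed moments. Section~\ref{sec:main} contains the construction. In Section~\ref{sec:identities} we supply the trace identities and deduce Theorems~\ref{thm:dichotomy} and~\ref{thm:order} and Corollary~\ref{cor:XY}. Theorem~\ref{thm:three} is proved in Section~\ref{sec:three}.

\section{Preliminaries}\label{sec:prelim}

For noncrossing partitions and free cumulants we refer to \cite{NS}, and for their operator-valued version to \cite{Sp}.

\subsection{Couplings}
We apply $\varphi$ and conditional expectations to matrices entrywise, and put $\varphi_k=\frac1k\Tr\circ\,\varphi$. Matrices with complex entries are called \emph{scalar}, and $J_{p,q}$ denotes a matrix unit. A superscript $\fr$ indicates that an expression in elements of $\cA$ and $\cB$ is evaluated in the free coupling.

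By traciality, the trace of a reduced word of odd length $l\ge3$ is a linear combination of traces of reduced words of lengths $l-1$ and $l-2$: merge the last letter with the first and center the product. So in questions about vanishing up to a given length it suffices to consider even lengths.

The function $z-a-\E_\cA[(z-a-b)^{-1}]^{-1}$ is analytic for large $|z|$. Hence it suffices to check \eqref{eq:sub} for large real $z$.

\subsection{Subordination with matrix coefficients}
The next lemma is a form of Voiculescu's theorem \cite{V2}. We need it without selfadjointness, so we recall how it follows from \cite{LS1}.

\begin{lemma}\label{lem:free}
Let $\cA,\cC$ be free, and let $a\in M_K(\cA)$ and $b\in M_K(\cC)$ have norm at most $1/8$. Then $\E_\cA[(1-a-b)^{-1}]=(1-a-\delta)^{-1}$ for a scalar matrix $\delta$ with $\|\delta\|\le3\|b\|$.
\end{lemma}

\begin{proof}
Put $r=(1-a)^{-1}$, and let $\delta_n=\beta_{2n+1}(b,r,b,\dots,r,b)\in M_K(\C)$ be the Boolean cumulant with respect to the entrywise state. It is a signed sum of $4^n$ products of moments, so $\|\delta_n\|\le4^n\|b\|^{n+1}\|r\|^n$. Applied to matrix entries, \cite[Corollary~3.2]{LS1} says that
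\[
 \E_\cA[b(rb)^n]=\sum_{l=0}^n\ \sum_{n_0+\dots+n_l=n-l}\delta_{n_0}r\delta_{n_1}\cdots r\delta_{n_l}.
\]
With $\delta=\sum_n\delta_n$ we have $\|\delta\|\le\frac73\|b\|$ and $\E_\cA[b(1-rb)^{-1}]=\delta(1-r\delta)^{-1}$, all series being absolutely convergent. Now use $(1-a-b)^{-1}=r+rb(1-rb)^{-1}r$.
\end{proof}

In particular the free coupling is $k$-subordinate for every $k$.

\subsection{Operator-valued cumulants}\label{ssec:cumulants}
Let $\cD\langle x\rangle$ be the $*$-algebra generated freely, in the algebraic sense, by a $W^*$-probability space $\cD$ and a selfadjoint indeterminate $x$. Any multilinear maps $\kappa_s:\cD^{s-1}\to\cD$ define a $\cD$-bimodule map $E:\cD\langle x\rangle\to\cD$ with $E[1]=1$ by
\[
 E[xd_1\cdots xd_n]=\sum_{\pi\in\NC(n)}\kappa_\pi[xd_1\cdots xd_n].
\]
Here $\pi$ is a partition of the $n$ letters $x$. To evaluate $\kappa_\pi$ one picks a block which is an interval, replaces the corresponding subword $xd_{l+1}x\cdots d_{l+s-1}x$ by $\kappa_s(d_{l+1},\dots,d_{l+s-1})$, and repeats. The map $E$ need not be positive.

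\section{Subordination and mixed moments}\label{sec:moments}

\subsection{Equivalent forms of subordination}
Definition~\ref{def:sub} does not prescribe $\delta$. We first show that it must be the function from the free case.

\begin{proposition}\label{prop:equiv}
For a coupling of $\cA$ and $\cB$ the following are equivalent.
\begin{enumerate}[(i)]
\item The coupling is $k$-subordinate.
\item $\varphi_k((a+b)^n)=\varphi_k^\fr((a+b)^n)$ for all $n\ge1$, $a\in M_k(\cA)$, $b\in M_k(\cB)$.
\item $\varphi_k((ab)^n)=\varphi_k^\fr((ab)^n)$ for all $n\ge1$, $a\in M_k(\cA)$, $b\in M_k(\cB)$.
\end{enumerate}
If they hold, then for selfadjoint $a,b$, any $f\in M_k(\cA)$ and $z\in\C^+$,
\begin{equation}\label{eq:same}
 \E_\cA\bigl[(z-a-fbf^*)^{-1}\bigr]=\E_\cA^\fr\bigl[(z-a-fbf^*)^{-1}\bigr].
\end{equation}
\end{proposition}

\begin{proof}
Let $\Delta_n(a,b)$ be the difference of the two sides in (ii), and let
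$D_n(a,b)=\E_\cA[(a+b)^n]-\E^\fr_\cA[(a+b)^n]$. Both are complex polynomial maps, so they vanish identically if they vanish on selfadjoint pairs. For $h\in M_k(\cA)$,
\begin{equation}\label{eq:derivative}
 \frac{d}{dt}\Big|_{t=0}\Delta_{n+1}(a+th,b)=(n+1)\,\varphi_k\bigl(hD_n(a,b)\bigr).
\end{equation}
Thus (ii) implies $D_n=0$ for all $n$, and (i) follows from Lemma~\ref{lem:free}.

Assume (i), and suppose inductively that $D_j=0$ for $j<n$. For selfadjoint $a,b$ put $F(z)=\sum_{j\ge0}z^{-j}\E_\cA[(a+b)^j]$. The series $(F^\fr)^{-1}-F^{-1}$ has scalar coefficients, and
\[
 F-F^\fr=F\bigl((F^\fr)^{-1}-F^{-1}\bigr)F^\fr .
\]
Comparing lowest order terms shows that $D_n(a,b)$ is scalar. By \eqref{eq:derivative}, $\Delta_{n+1}(a,b)$ does not change when $a$ moves in a selfadjoint direction $h$ with $\varphi(h)=0$. Hence $\Delta_{n+1}(a,b)=\Delta_{n+1}(\varphi(a),b)$, which is zero because $\varphi(a)+b\in M_k(\cB)$. Now \eqref{eq:derivative} gives $D_n=0$. This proves (ii).

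For small $a,b$ put $\tilde a=(1-a)^{-1}a$ and $\tilde b=b(1-b)^{-1}$. Then $1-a-b=(1-a)(1-\tilde a\tilde b)(1-b)$. The trace of the logarithm is additive on products of elements close to $1$, so
\[
 (\varphi_k-\varphi_k^\fr)\bigl(\log(1-a-b)\bigr)=(\varphi_k-\varphi_k^\fr)\bigl(\log(1-\tilde a\tilde b)\bigr).
\]
Separating homogeneous parts, we see that (ii) means that the left side vanishes for all small $a,b$, and (iii) means that the right side vanishes for all small $\tilde a,\tilde b$. The substitution is invertible near $0$, so (ii) and (iii) are equivalent.

Finally, differentiating (iii) in $a$ gives $\E_\cA[b(ab)^n]=\E^\fr_\cA[b(ab)^n]$ for all $a,b,n$. For large $|z|$ and $r=(z-a)^{-1}$ we have
\[
 (z-a-fbf^*)^{-1}=r+\sum_{n\ge0}rf\,b\,(f^*rf\,b)^nf^*r.
\]
This proves \eqref{eq:same} for large $|z|$, and by analyticity on $\C^+$.
\end{proof}

By (ii), $k$-subordination is symmetric in $\cA$ and $\cB$. Padding with zeros shows that it implies $k'$-subordination for $k'<k$. By \eqref{eq:same} it implies \eqref{eq:LS} for all selfadjoint $X\in\cA$ and $Y\in\cB$. The next lemma gives the converse at $k=1$.

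\begin{lemma}\label{lem:converse}
If bounded selfadjoint $X,Y$ satisfy \eqref{eq:LS} for all bounded Borel $f$, then \eqref{eq:sub} holds with $\cA=W^*(X)$, $b=Y$ and every selfadjoint $a\in\cA$.
\end{lemma}

\begin{proof}
Take real $z_0>\|X\|$ and $w>\|a\|+\|Y\|$, and let $f=((z_0-X)(w-a)^{-1})^{1/2}\in\cA$. Then $z_0-X-fYf=f(w-a-Y)f$ is positive and invertible. By \eqref{eq:LS},
\[
 f^{-1}\Bigl(z-X-\E_X[(z-X-fYf)^{-1}]^{-1}\Bigr)f^{-1}
\]
is scalar for $z\in\C^+$. Its limit as $z\to z_0$ is $w-a-\E_X[(w-a-Y)^{-1}]^{-1}$.
\end{proof}

\subsection{Polynomials and short words}

\begin{corollary}\label{cor:poly}
Let $p$ be a sum of $N$ products, each having $d$ factors from $\cA\cup\cB$. If the coupling is $k$-subordinate with $k\ge1+N(d-1)$, then $\E_\cA[p^n]=\E_\cA^\fr[p^n]$ for all $n$.
\end{corollary}

\begin{proof}
Take $N$ directed cycles of length $d$ with one common vertex $o$, and label their edges by the factors of the $N$ products. The weighted adjacency matrix, padded with zeros, has the form $a+b$ with $a\in M_k(\cA)$ and $b\in M_k(\cB)$. The $(o,o)$ entry of $(a+b)^{dn}$ is $p^n$, and $D_{dn}(a,b)=0$ by the proof of Proposition~\ref{prop:equiv}.
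\end{proof}

The next proof adapts the staircase argument for polynomial identities of matrices.

\begin{proposition}\label{prop:short}
In a $k$-subordinate coupling every reduced word of length less than $4k$ has trace zero.
\end{proposition}

\begin{proof}
It suffices to consider $d_1\cdots d_{2n}$ with $d_1\in\cA$ and $n\le2k-1$. Let $(w_0,\dots,w_{2n})$ be the walk $(0,1,\dots,n,\dots,1,0)$ and put $q_j=1+\lfloor w_j/2\rfloor\le k$. For $\lambda_j\in\C$ set
\[
 a=\sum_{j\text{ odd}}\lambda_jJ_{q_{j-1},q_j}\otimes d_j,\qquad
 b=\sum_{j\text{ even}}\lambda_jJ_{q_{j-1},q_j}\otimes d_j .
\]
All entries are centered, so $\varphi_k((ab)^n)=\varphi_k^\fr((ab)^n)=0$.

The vertex $w_j$ is determined by $q_j$ and the parity of $j$. Hence the coefficient of $\lambda_1\cdots\lambda_{2n}$ in $\varphi_k((ab)^n)$ is a sum over the closed walks on the path $\{0,\dots,n\}$ which start at an even vertex and use each directed edge once. Read from the vertex $0$, such a walk cannot turn before it reaches $n$. So these walks are the $n$ even rotations of the original one, and the coefficient is $\frac nk\varphi(d_1\cdots d_{2n})$.
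\end{proof}

\section{Subordination for non-free couplings}\label{sec:main}

Fix finite orthonormal families of centered selfadjoint elements $(e_i)_{i\in I_\cA}$ in $\cA$ and $(e_i)_{i\in I_\cB}$ in $\cB$, and put $I=I_\cA\sqcup I_\cB$. Let $m\ge4$ be even. A \emph{cyclic tensor} of length $m$ is a function $c:I^m\to\C$ which is invariant under cyclic rotations and vanishes unless the indices alternate between $I_\cA$ and $I_\cB$. It is \emph{Hermitian} if it equals $c^*$, where $c^*(i_1,\dots,i_m)=\overline{c(i_m,\dots,i_1)}$. It is a \emph{trace identity} of $M_k(\C)$ if
\begin{equation}\label{eq:TI}
 \sum_{i\in I^m}c(i)\Tr(\xi_{i_1}\cdots\xi_{i_m})=0\qquad\text{for all }(\xi_j)_{j\in I}\in M_k(\C)^I.
\end{equation}

\begin{theorem}\label{thm:main}
For a nonzero Hermitian cyclic tensor $c$ of length $m$ the following are equivalent.
\begin{enumerate}[(i)]
\item The tensor $c$ is a trace identity of $M_k(\C)$.
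\item For every sufficiently small real $t$ there is a $k$-subordinate coupling of $\cA$ and $\cB$ in which all reduced words of length less than $m$ have trace zero and
\[
 \varphi(e_{i_1}\cdots e_{i_m})=t\,c(i)\qquad\text{for all alternating }i\in I^m.
\]
\item Such a coupling exists for some real $t\ne0$.
\end{enumerate}
\end{theorem}

The main point is that (i) implies (ii). We adjoin to the free coupling a semicircular element $x$ with one additional operator-valued cumulant, given by $c$, and conjugate $\cB$ by the symmetry $\sgn(x)$. Three propositions show that the resulting functional is positive, that its first deviation from freeness is a multiple of $c$, and that $k\times k$ matrices do not detect the deviation.

Let $\cD$ be the free coupling of $\cA$ and $\cB$. The whole family $(e_i)_{i\in I}$ is orthonormal in $\cD$. For real $\eps$ define $E_\eps:\cD\langle x\rangle\to\cD$ as in Section~\ref{ssec:cumulants} by
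\begin{equation}\label{eq:kappa}
 \kappa_2(d)=\varphi(d)1,\qquad
 \kappa_m(d_1,\dots,d_{m-1})=\eps\sum_{i\in I^m}c(i)\,\varphi(e_{i_1}d_1)\cdots\varphi(e_{i_{m-1}}d_{m-1})\,e_{i_m},
\end{equation}
all other cumulants being zero. Put $\tau_\eps=\varphi\circ E_\eps$.

There is an explicit formula for $\tau_\eps$. Add an index $0$ with $e_0=1$. Let $\gamma(0,0)=1$, let $\gamma=\eps c$ on $I^m$, and let $\gamma$ vanish on all other tuples. Then
\begin{equation}\label{eq:Kreweras}
 \tau_\eps(xd_1\cdots xd_n)=\sum_{\pi\in\NC(n)}\ \sum_{i\in(I\cup\{0\})^n}\ \Bigl(\prod_{V\in\pi}\gamma(i|_V)\Bigr)\,\varphi_{K(\pi)}(e_{i_1}d_1,\dots,e_{i_n}d_n).
\end{equation}
Here $K(\pi)$ is the Kreweras complement, and $\varphi_{K(\pi)}$ is the product of the moments over its blocks. The formula holds for each $\pi$ separately. For one block it is \eqref{eq:kappa}. Otherwise choose an interval block $\{l+1,\dots,l+s\}$ with $l\ge1$. Its removal produces the factors $\varphi(e_{i_j}d_j)$ for $l<j<l+s$ and multiplies $d_l$ on the right by $e_{i_{l+s}}d_{l+s}$. In $K(\pi)$ these $j$ are singletons and $l$ is joined to $l+s$, so induction applies.

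For $\eps=0$, \eqref{eq:Kreweras} is the formula for the mixed moments of $\cD$ and a standard semicircular element free from $\cD$ \cite[Theorem~14.4]{NS}.

\begin{proposition}\label{prop:positive}
Let $R=\max_{i\in I}\|e_i\|$ and $\|c\|_1=\sum_i|c(i)|$. If
\[
 |\eps|\le\eps_0:=\bigl((m-1)2^{m/2}R^2\|c\|_1\bigr)^{-1},
\]
then $\tau_\eps$ is a positive trace on $\cD\langle x\rangle$.
\end{proposition}

\begin{proof}
We drop the index $\eps$. The Kreweras complement commutes with rotations, $\gamma$ is cyclic and $\varphi$ is a trace. So \eqref{eq:Kreweras} is invariant under cyclic rotations of $d_1,\dots,d_n$. Also $\tau(dP)=\tau(Pd)$ for $d\in\cD$ by the bimodule property. Hence $\tau$ is a trace. Since $c$ is cyclic and Hermitian, $\kappa_m(d_1,\dots,d_{m-1})^*=\kappa_m(d_{m-1}^*,\dots,d_1^*)$, and therefore $E[P^*]=E[P]^*$.

Consider the Hermitian form $\langle P,Q\rangle=\tau(P^*Q)$, and the product form on the algebraic tensor product $\cD\langle x\rangle\otimes\cD$. Define linear maps on monomials by
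\[
 \nabla Q=\sum_{Q=Q_0xQ_1}Q_0\otimes E[Q_1],\qquad
 L_jQ=\sum_{Q=Q_0xQ_1}\tau(e_jQ_1)\,Q_0 ,
\]
where the sums run over the letters $x$ of $Q$. Let $\rho_j$ be right multiplication by $e_j$ on $\cD\langle x\rangle$, and $\lambda_j$ left multiplication by $e_j$ on $\cD$. We claim that
\begin{multline}\label{eq:Gram}
 \langle P,Q\rangle=\langle E[P],E[Q]\rangle+\langle\nabla P,\nabla Q\rangle\\
 +\eps\sum_{r=1}^{m-1}\sum_{i\in I^m}c(i)\,
 \bigl\langle(L_{i_{r-1}}\cdots L_{i_1}\otimes1)\nabla P,\
 (\rho_{i_r}L_{i_{r+1}}\cdots L_{i_{m-1}}\otimes\lambda_{i_m})\nabla Q\bigr\rangle .
\end{multline}

To see this, let $P,Q$ be monomials and expand $E[P^*Q]$ over noncrossing partitions. Those in which no block meets both $P^*$ and $Q$ contribute $E[P]^*E[Q]$. In any other partition the blocks meeting both are nested. Suppose the outermost one has $r$ letters in $P^*$ and $s$ letters in $Q$. These letters give factorizations $P=P_0xP_1\cdots xP_r$ and $Q=Q_0xQ_1\cdots xQ_s$. Summing over the remaining blocks gives
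\[
 E[P_r]^*\,\kappa_{r+s}\bigl(E[P_{r-1}]^*,\dots,E[P_1]^*,E[P_0^*Q_0],E[Q_1],\dots,E[Q_{s-1}]\bigr)\,E[Q_s].
\]
Apply $\varphi$, insert \eqref{eq:kappa}, and use $\varphi(e_jE[P_0^*Q_0])=\langle P_0,\rho_jQ_0\rangle$ together with
\[
 (L_{j_1}\cdots L_{j_{s-1}}\otimes1)\nabla Q=\sum_{Q=Q_0x\cdots xQ_s}\tau(e_{j_1}Q_1)\cdots\tau(e_{j_{s-1}}Q_{s-1})\,Q_0\otimes E[Q_s].
\]
The case $r=s=1$ gives the second term of \eqref{eq:Gram}, and the cases $r+s=m$ give the third.

Let $\cP_n$ be the space of polynomials of degree at most $n$ in $x$. We prove by induction that
\begin{equation}\label{eq:induction}
 \langle Q,Q\rangle\ge\tfrac12\langle\nabla Q,\nabla Q\rangle\ge0\qquad(Q\in\cP_n).
\end{equation}
This is clear for $n=0$. Assume it for $n$. Then the forms define seminorms on $\cP_n$ and $\cP_n\otimes\cD$. Since $L_j=(1\otimes\varphi(e_j\,\cdot))\nabla$ and $\|e_j\|_2=1$, the map $L_j$ has norm at most $\sqrt2$ on $\cP_n$. The map $\rho_j$ has norm at most $R$ there, because by traciality
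\[
 R^2\langle Q,Q\rangle-\langle Qe_j,Qe_j\rangle=\langle Qg,Qg\rangle,\qquad g=(R^2-e_j^2)^{1/2}.
\]
Clearly $\|\lambda_j\|\le R$. If $Q\in\cP_{n+1}$, then $\nabla Q\in\cP_n\otimes\cD$. Each summand in the last term of \eqref{eq:Gram} contains $m-2$ maps $L_j$. For $P=Q$ this term therefore has modulus at most
\[
 |\eps|(m-1)\|c\|_1\,2^{(m-2)/2}R^2\,\langle\nabla Q,\nabla Q\rangle\le\tfrac12\langle\nabla Q,\nabla Q\rangle .
\]
This proves \eqref{eq:induction} for $n+1$.
\end{proof}

\begin{proposition}\label{prop:first}
Let $1\le l\le m$, $d_1,\dots,d_l\in\cD$ and $f_1,\dots,f_l\in\C[x]$. Then
\[
 (\tau_\eps-\tau_0)\bigl(f_1(x)d_1\cdots f_l(x)d_l\bigr)=
 \begin{cases}
 0,&l<m,\\[2pt]
 \displaystyle\eps\sum_{i\in I^m}c(i)\prod_{j=1}^m\tau_0(xf_j(x))\,\varphi(e_{i_j}d_j),&l=m.
 \end{cases}
\]
In particular $x$ has the standard semicircle law under $\tau_\eps$.
\end{proposition}

\begin{proof}
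Take $f_j=x^{p_j}$ and write the word around a circle. The difference is the part of \eqref{eq:Kreweras} coming from partitions with at least one block of size $m$. Call an arc between two cyclically consecutive letters of such a block a \emph{plain gap} if it contains no other block of size $m$. A plain gap containing none of $d_1,\dots,d_l$ produces a factor $\varphi(e_i)=0$ with $i\in I$. So a contributing partition has at most $l$ plain gaps.

A noncrossing partition with at least two blocks has at least two blocks which are cyclic intervals. Apply this to the blocks of size $m$. If there are two or more of them, then there are at least $2(m-1)>m$ plain gaps, which is excluded. Thus there is exactly one block of size $m$, we have $l=m$, and each gap contains exactly one $d_j$.

The block then picks one letter from each $x^{p_j}=x^{r_j}\,x\,x^{s_j}$. With indices read cyclically, the pairings in the gap containing $d_j$ sum to
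\[
 \tau_0(e_{i_j}x^{s_j}d_jx^{r_{j+1}})=\tau_0(x^{s_j})\,\tau_0(x^{r_{j+1}})\,\varphi(e_{i_j}d_j),
\]
by freeness and $\varphi(e_{i_j})=0$. It remains to use $\sum_{r+s=p-1}\tau_0(x^r)\tau_0(x^s)=\tau_0(x^{p+1})$.
\end{proof}

The trace identity is used only in the next step. Its proof linearizes a polynomial, which requires matrices much larger than $k$. Subordination in the free case will show that the products which matter still factor through $\C^k$.

\begin{proposition}\label{prop:invisible}
Suppose that $c$ is a trace identity of $M_k(\C)$. Let $a\in M_k(\cA)$, $b\in M_k(\cB)$, and let $f\in\C[x]$ satisfy $f(0)=0$. Then $E_\eps[(f(x)\,a\,f(x)\,b)^n]$ is independent of $\eps$ for every $n$.
\end{proposition}

\begin{proof}
Differentiating \eqref{eq:TI} in $\xi_j$ and using cyclicity gives
\begin{equation}\label{eq:PI}
 \sum_{i\in I^m,\ i_m=j}c(i)\,\xi_{i_1}\cdots\xi_{i_{m-1}}=0\qquad(j\in I)
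\end{equation}
for all scalar $k\times k$ matrices $\xi_i$.

We first show that $E_\eps[(x\Lambda)^n]$ is independent of $\eps$ whenever $\Lambda\in M_K(\cD)$, with $K$ arbitrary, has the form
\begin{equation}\label{eq:narrow}
 \Lambda=\Lambda_0+U_1aV_1+U_2bV_2
\end{equation}
with scalar matrices $\Lambda_0$, $U_j$, $V_j$ of sizes $K\times K$, $K\times k$, $k\times K$. Consider the formal series $\Phi_\eps=\sum_{n\ge0}t^nE_\eps[(x\Lambda)^n]$ and $G_\eps=t\Lambda\Phi_\eps$. Sorting partitions by the block of the first letter gives
\[
 \Phi_\eps=1+\bigl(\varphi(G_\eps)+\eps\Psi(G_\eps)\bigr)G_\eps,\qquad
 \Psi(G)=\sum_{i\in I^m}c(i)\,\varphi(e_{i_1}G)\cdots\varphi(e_{i_{m-1}}G)\,e_{i_m}.
\]
This equation determines the coefficients of $\Phi_\eps$ recursively. So $\Phi_\eps=\Phi_0$ will follow from $\Psi(G_0)=0$.

For $\eps=0$ realize $x$ as a semicircular operator free from $\cD$. For small $t>0$ the series converge, and $G_0$ is the upper right block of $\sqrt t\,\E_\cD[(1-H)^{-1}]$, where
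\[
 H=\sqrt t\begin{pmatrix}0&\Lambda\\ x1_K&0\end{pmatrix}.
\]
The algebra $\cC=W^*(\cB,x)$ is free from $\cA$. We have $H=UaV+H'$, where $H'\in M_{2K}(\cC)$, the matrices $U,V$ are scalar of sizes $2K\times k$ and $k\times2K$, and $\|U\|\|V\|$ and $\|H'\|$ are $O(\sqrt t)$. By Lemma~\ref{lem:free}, with the scalar matrix $Z=(1-\delta)^{-1}$,
\[
 \E_\cA[(1-H)^{-1}]=(1-\delta-UaV)^{-1}=Z+ZU\,a(1-VZUa)^{-1}\,VZ .
\]
The $e_i$ are centered, so the first summand does not contribute to $\varphi(e_iG_0)$. The same argument applies with $\cA$ and $\cB$ exchanged. We obtain
\[
 \varphi(e_iG_0)=S\xi_iT\quad(i\in I_\cA),\qquad \varphi(e_iG_0)=S'\xi_iT'\quad(i\in I_\cB),
\]
where $\xi_i\in M_k(\C)$, and the scalar matrices $S,S'$ of size $K\times k$ and $T,T'$ of size $k\times K$ do not depend on $i$.

Let $j\in I_\cB$. Put $\tilde\xi_i=\xi_i$ for $i\in I_\cA$ and $\tilde\xi_i=TS'\xi_iT'S$ for $i\in I_\cB$. These are $k\times k$ matrices, and the coefficient of $e_j$ in $\Psi(G_0)$ is
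\[
 S\Bigl(\sum_{i\in I^m,\ i_m=j}c(i)\,\tilde\xi_{i_1}\cdots\tilde\xi_{i_{m-1}}\Bigr)T=0
\]
by \eqref{eq:PI}. The case $j\in I_\cA$ is symmetric. Hence $\Psi(G_0)=0$ for small $t>0$, and so also as a power series.

Now write $f=\sum_{j=1}^pf_jx^j$ and, for $z\in\C$, put
\[
 \Theta=\begin{pmatrix}0&a\\ b&0\end{pmatrix},\qquad
 \Lambda_z=\sum_{j=1}^{p-1}J_{j,j+1}\otimes1_{2k}+z\sum_{j=1}^pf_jJ_{j,1}\otimes\Theta .
\]
This matrix has the form \eqref{eq:narrow}. In a power of $x\Lambda_z$, a path from the block index $1$ to its first return runs through $1,2,\dots,j,1$ and has weight $zf_jx^j\Theta$. Therefore the coefficient of $z^N$ in the $(1,1)$ block of $\sum_{l\le pN}(x\Lambda_z)^l$ is $(f(x)\Theta)^N$. Its image under $E_\eps$ is thus independent of $\eps$. For $N=2n$ its upper left corner is $(f(x)af(x)b)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (iii). Assume (iii), and put $a=\sum_{i\in I_\cA}\xi_i\otimes e_i$ and $b=\sum_{i\in I_\cB}\xi_i\otimes e_i$. Then $\varphi_k((ab)^{m/2})$ is $t/(2k)$ times the left side of \eqref{eq:TI}. It vanishes by Proposition~\ref{prop:equiv}, which gives (i).

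Assume (i) and let $|\eps|\le\eps_0$. By Propositions~\ref{prop:positive} and~\ref{prop:first}, for each $P\in\cD\langle x\rangle$ the sequence $\tau_\eps(P^*x^nP)$ is positive definite and
\[
 |\tau_\eps(P^*x^nP)|\le\tau_\eps(x^{2n})^{1/2}\,\tau_\eps((PP^*)^2)^{1/2}\le2^n\,\tau_\eps((PP^*)^2)^{1/2}.
\]
It is therefore the moment sequence of a measure on $[-2,2]$, and $\tau_\eps(P^*x^2P)\le4\tau_\eps(P^*P)$. So the GNS representation of $\tau_\eps$ is bounded. It generates a $W^*$-probability space $(\cM_\eps,\tau_\eps)$, since a cyclic trace vector is separating. The map $\cD\to\cM_\eps$ preserves the trace and is thus a normal embedding.

As $x$ is semicircular, $v=\sgn(x)$ is a selfadjoint unitary with $\tau_\eps(v)=0$ and $\tau_\eps(xv)=8/(3\pi)$. Couple $\cA$ and $\cB$ in $\cM_\eps$ through
\[
 a\mapsto a,\qquad b\mapsto vbv .
\]
A reduced word $d_1\cdots d_l$ of even length then has trace $\tau_\eps(vd_1\cdots vd_l)$. For $\eps=0$ this vanishes, because $v$ is centered and free from $\cD$. So the coupling at $\eps=0$ is free.

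The function $\sgn$ is a pointwise limit of odd polynomials which are uniformly bounded on $[-2,2]$. The scalar conclusions of Propositions~\ref{prop:first} and~\ref{prop:invisible} therefore hold with $v$ in place of the polynomials. By Proposition~\ref{prop:invisible}, the trace of $(a\,vbv)^n$ is independent of $\eps$ for all $a\in M_k(\cA)$ and $b\in M_k(\cB)$. So the coupling is $k$-subordinate by Proposition~\ref{prop:equiv}(iii). By Proposition~\ref{prop:first}, reduced words of length less than $m$ have trace zero, and $e_{i_1}\cdots e_{i_m}$ has trace $t\,c(i)$ with $t=(8/(3\pi))^m\eps$.
\end{proof}

\section{Trace identities and their relation to freeness}\label{sec:identities}

\subsection{Two trace identities}
The cyclic tensors of a given length which satisfy \eqref{eq:TI} form a complex vector space. Taking adjoints of the $\xi_j$ shows that it is stable under $c\mapsto c^*$. If it is nonzero, it therefore contains a nonzero Hermitian tensor.

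Both parts of the next lemma are known. The first is the usual dimension count. The second is the double Capelli identity \cite{Ch,GS}, for which we include a short proof with anticommuting variables in the manner of Rosset \cite{Ro}.

\begin{lemma}\label{lem:identities}
There is a nonzero Hermitian cyclic tensor which is a trace identity of $M_k(\C)$
\begin{enumerate}[(i)]
\item of every sufficiently large even length, if $|I_\cA|=2$ and $|I_\cB|=1$;
\item of length $4k$, if $|I_\cA|=|I_\cB|=2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The cyclic tensors of length $2n$ form a space of dimension at least $2^n/n$. The left side of \eqref{eq:TI} is a polynomial in $3k^2$ variables of degree at most $n$ in each. These polynomials form a space of dimension $(n+1)^{3k^2}$, which is smaller for large $n$.

(ii) Put $n=2k$. We show that all $\xi_i,\eta_i\in M_k(\C)$ satisfy
\begin{equation}\label{eq:Capelli}
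 \sum_{\pi,\pi'\in S_n}\sgn(\pi)\sgn(\pi')\,\xi_{\pi(1)}\eta_{\pi'(1)}\cdots\xi_{\pi(n)}\eta_{\pi'(n)}=0 .
\end{equation}
Let $\theta_i,\theta_i'$ be $2n$ generators of an exterior algebra, and put $\xi=\sum\xi_i\theta_i$ and $\eta=\sum\eta_i\theta_i'$. The entries of $\xi\eta$ and $\eta\xi$ lie in the even subalgebra, which is commutative, and $\Tr((\xi\eta)^j)=-\Tr((\eta\xi)^j)$ for $j\ge1$. Hence $\det(1-t\xi\eta)\det(1-t\eta\xi)=1$, and
\[
 (1-t\xi\eta)^{-1}=\det(1-t\eta\xi)\operatorname{adj}(1-t\xi\eta)
\]
has degree at most $2k-1$ in $t$. So $(\xi\eta)^{n}=0$, which is \eqref{eq:Capelli}.

The coefficients in \eqref{eq:Capelli} do not change when the word is rotated by two places, since both signs change by the same factor. They therefore extend to a nonzero cyclic tensor of length $4k$, which satisfies \eqref{eq:TI}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
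Suppose that both algebras are two-dimensional, and let $a$ and $b$ span their centered parts. Up to rotation and a scalar factor, each reduced word of even length is $(ab)^n$. In a $k$-subordinate coupling its trace is zero by Proposition~\ref{prop:equiv}, so the coupling is free.

Otherwise we may assume by symmetry that $\dim\cA\ge3$ and $\dim\cB\ge2$. Choose orthonormal families with $|I_\cA|=2$ and $|I_\cB|=1$. Apply Theorem~\ref{thm:main}, with $t\ne0$, to a tensor from Lemma~\ref{lem:identities}(i).
\end{proof}

The first part of this proof shows that in any $1$-subordinate coupling each projection of $\cA$ is free from each projection of $\cB$. By the second part, this does not imply freeness of the algebras.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The first assertion is Proposition~\ref{prop:short}. If both dimensions exceed $2k$, we can take $|I_\cA|=|I_\cB|=2k$. The second assertion then follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:identities}(ii).
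\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:XY}]
(i) By Lemma~\ref{lem:converse}, \eqref{eq:sub} holds for $b=Y$ and all selfadjoint $a\in W^*(X)$. Rescaling and translating gives it for all real affine functions $b$ of $Y$, and these are all the selfadjoint elements of $W^*(Y)$. So the coupling is $1$-subordinate, and it is free by Theorem~\ref{thm:dichotomy}.

(ii) Apply Theorem~\ref{thm:dichotomy} to $L^\infty(\mu)$ and $L^\infty(\nu)$ with $k=d\,2^{d+1}$, and let $X,Y$ be the coordinate functions. The identities \eqref{eq:LS} follow from \eqref{eq:same} and its symmetric counterpart. A polynomial of degree at most $d$ in two variables has fewer than $2^{d+1}$ monomials. After padding these with factors $1$, Corollary~\ref{cor:poly} shows that it has the same moments as in the free case.
\end{proof}

\section{An example with $3\times3$ matrices}\label{sec:three}

In this section we prove Theorem~\ref{thm:three}. The argument is independent of Sections~\ref{sec:main} and~\ref{sec:identities}. Indices are read modulo $3$. We write $y_j=|u_j|^2/2$, so that $y_1+y_2+y_3=1$ on $\Sigma$.

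\subsection{The density}
Let $\omega=e^{2\pi i/3}$ and parametrize the plane $u_1+u_2+u_3=2$ by
\[
 u_j=\tfrac23+\alpha\omega^j+\beta\omega^{-j}.
\]
Then $\Sigma$ is the sphere $|\alpha|^2+|\beta|^2=2/9$. Denote by $\mathbb B$ the open ball it bounds. On $\overline{\mathbb B}$ we have $|\alpha|+|\beta|\le2/3$ and $|\alpha\beta|\le1/9$, and in particular $\re u_j\ge0$. On $\Sigma$ a direct expansion gives
\[
 \sum_j\bar u_ju_{j+1}u_{j+2}=\tfrac49-2\alpha\beta+3(\alpha^2\bar\beta+\beta^2\bar\alpha).
\]
Each of the last two terms has modulus at most $2/9$. Hence $W\ge0$.

Put
\[
 W_j=\frac{4}{9\,u_j\bar u_{j+1}\bar u_{j+2}},\qquad\text{so that}\qquad W=\tfrac13\re(W_1+W_2+W_3).
\]
Under $\sigma$ each $u_j$ is uniformly distributed on a disc, so $1/|u_j|$ is integrable. No two coordinates vanish at the same point of $\Sigma$. Hence the $W_j$ are integrable.

\subsection{A reproducing formula}
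We use the Cauchy--Fantappi\`e formula of Leray, see \cite[Chapter~IV]{Ra}. Let $\Omega\subset\C^2$ be a bounded domain with smooth boundary, let $z\in\Omega$, and let $\eta:\partial\Omega\to\C^2$ be smooth with $\eta\cdot(\zeta-z)=\sum_j\eta_j(\zeta)(\zeta_j-z_j)\neq0$ on $\partial\Omega$. Then, with a universal constant $C$, every $g$ holomorphic near $\overline\Omega$ satisfies
\begin{equation}\label{eq:Leray}
 g(z)=C\int_{\partial\Omega}g(\zeta)\,\frac{(\eta_1\,d\eta_2-\eta_2\,d\eta_1)\wedge d\zeta_1\wedge d\zeta_2}{(\eta\cdot(\zeta-z))^2}.
\end{equation}

\begin{lemma}\label{lem:reproducing}
Let $t_1,t_2,t_3>0$ be such that the numbers $U_j=1/(1+t_j)$ have sum $2$. Then $U\in\mathbb B$, and every $h$ holomorphic near $\overline{\mathbb B}$ satisfies
\[
 \frac49\int_\Sigma\frac{h(u)}{\bigl(\sum_jt_j|u_j|^2\bigr)^2}\,d\sigma(u)=\frac{U_1U_2U_3}{2-\sum_jU_j^2}\,h(U).
\]
\end{lemma}

\begin{proof}
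We have $\sum U_j^2<\sum U_j=2$, so $U\in\mathbb B$. Use the coordinates $\zeta=(u_1,u_2)$, and take $z=(U_1,U_2)$ and $\eta_j=\bar u_j/U_j-\bar u_3/U_3$. On $\Sigma$,
\begin{gather*}
 \eta\cdot(\zeta-z)=\sum_{j=1}^3\frac{\bar u_j}{U_j}(u_j-U_j)=\sum_{j=1}^3t_j|u_j|^2>0,\\
 \eta_1\,d\eta_2-\eta_2\,d\eta_1=\frac1{U_1U_2U_3}\sum_{j=1}^3U_j\,(\bar u_{j+1}\,d\bar u_{j+2}-\bar u_{j+2}\,d\bar u_{j+1}).
\end{gather*}
The form $(\alpha\,d\bar\alpha+\beta\,d\bar\beta)\wedge d\alpha\wedge d\beta$ vanishes on $\Sigma$. The form $(\bar\beta\,d\bar\alpha-\bar\alpha\,d\bar\beta)\wedge d\alpha\wedge d\beta$ is $SU(2)$-invariant, so it is a multiple of $d\sigma$. Since $u_{j+1}-u_{j+2}=(\omega-\bar\omega)(\alpha\omega^j-\beta\omega^{-j})$, it follows that
\[
 d\bar u_j\wedge du_1\wedge du_2=C_1(u_{j+1}-u_{j+2})\,d\sigma
\]
with $C_1$ independent of $j$. The equations of $\Sigma$ give $\bar u_1(u_3-u_1)-\bar u_2(u_2-u_3)=2(u_3-1)$ and its cyclic shifts. So \eqref{eq:Leray} becomes
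\[
 U_1U_2U_3\,g(U)=C_2\int_\Sigma g(u)\,\frac{2-\sum_jU_ju_j}{\bigl(\sum_jt_j|u_j|^2\bigr)^2}\,d\sigma(u)
\]
with an absolute constant $C_2$. The choice $g=1$, $t_j=1/2$ shows that $C_2=4/9$. By the Cauchy--Schwarz inequality $|\sum U_ju_j|<2$ on $\overline{\mathbb B}$, so we may take $g=h/(2-\sum U_ju_j)$.
\end{proof}

\subsection{The subordination function}
For $t\in(0,\infty)^3$ let $w=w(t)$ be the unique positive solution of $\sum_j(1+wt_j)^{-1}=2$, and put $\ell_j(t)=w/(1+wt_j)$.

\begin{lemma}\label{lem:mean}
The measure $W\sigma$ has total mass $1$, and
\[
 \int_\Sigma\frac{y_j}{t\cdot y}\,W\,d\sigma=\ell_j(t)\qquad(t\in(0,\infty)^3,\ j=1,2,3).
\]
\end{lemma}

\begin{proof}
Write $U_j=1/(1+wt_j)$ and $\partial_j=\partial/\partial t_j$. Implicit differentiation gives
\[
 \partial_j\ell_i=-\frac{w^2U_i^2U_j^2}{2-\sum_lU_l^2}=\partial_i\ell_j\qquad(i\ne j).
\]
Let $\varrho_j$ and $\varrho$ be the images of $W_j\sigma$ and $W\sigma$ under $u\mapsto y$. Apply Lemma~\ref{lem:reproducing} at the point $wt$ to $h=u_1u_2/(u_3+s)$, and let $s\downarrow0$. Since $\re u_3\ge0$ and $1/|u_3|$ is integrable, dominated convergence yields
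\begin{equation}\label{eq:Hessian}
 \int\frac{y_1y_2}{(t\cdot y)^2}\,d\varrho_3=-\partial_2\ell_1=-\partial_1\ell_2 .
\end{equation}
The same holds with the indices permuted. Differentiating in the remaining variable, we get
\[
 2\int\frac{y_1y_2y_3}{(t\cdot y)^3}\,d\varrho_j=\partial_2\partial_3\ell_1\qquad(j=1,2,3).
\]
The derivatives of the left side at $t=(1,1,1)$ give all moments of the compactly supported complex measure $y_1y_2y_3\varrho_j$. Each $\varrho_j$ is concentrated on $\{y_1y_2y_3\neq0\}$, so $\varrho_1=\varrho_2=\varrho_3$. The map $u\mapsto\bar u$ preserves $\sigma$ and $y$ and conjugates $W_j$. Hence this common measure is real and equals $\varrho$.

By \eqref{eq:Hessian} and its permutations, $\int y_1(t\cdot y)^{-1}d\varrho-\ell_1(t)$ does not depend on $t_2$ and $t_3$. Let both tend to infinity. The integral tends to $0$ by dominated convergence, and $0<\ell_1\le w\to0$. This proves the formula for $j=1$, and the other cases are the same. Finally, the total mass is $\sum_jt_j\ell_j=\sum_j(1-U_j)=1$.
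\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We have shown that $W$ is a probability density. The map $\E_\cA$ takes the expectation of the diagonal. Let $a=\operatorname{diag}(a_1,a_2,a_3)$ and $b=\lambda_0+\lambda Y$ be selfadjoint. For large real $z$ put $d_j=z-a_j-\lambda_0$ and $t_j=1-\lambda/d_j>0$. Since $Y$ is a rank one projection with diagonal $y$,
\[
 \bigl((z-a-b)^{-1}\bigr)_{jj}=\frac1{d_j}+\frac{\lambda}{d_j^2}\,\frac{y_j}{t\cdot y}.
\]
By Lemma~\ref{lem:mean} the expectation of this entry is
\[
 \frac1{d_j}+\frac{\lambda w}{d_j^2(1+wt_j)}=\Bigl(d_j-\frac{\lambda w}{1+w}\Bigr)^{-1}.
\]
This is \eqref{eq:sub} with $\delta=\lambda_0+\lambda w/(1+w)$, so the coupling is $1$-subordinate. The assertions about \eqref{eq:LS} and about the law of $X+Y$ follow from Proposition~\ref{prop:equiv}.

Let $p_j=J_{j,j}$. Then $Yp_jY=y_jY$, and hence $Yp_1Yp_2Y=Yp_2Yp_1Y$. In the free coupling, the component of the difference of these two products in the span of the reduced words of length five is
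\[
 Y^\circ p_1^\circ Y^\circ p_2^\circ Y^\circ-Y^\circ p_2^\circ Y^\circ p_1^\circ Y^\circ,\qquad\text{where } d^\circ=d-\varphi(d).
\]
It is nonzero because $p_1^\circ$ and $p_2^\circ$ are linearly independent, and it is orthogonal to all shorter words. So the relation fails in the free coupling, and our coupling is not free.
\end{proof}

\end{document}
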